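# Individual Regret in Distributed Online Optimization with Stochastic Agent Availability: A Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning, clients come and go, and each of them needs its own predictions to be good. We study distributed online convex optimization with randomly available agents under the worst-agent criterion, where each agent's regret is counted over the rounds in which it is active. If all agents are always active, the optimal rate is $\sqrt T$. We determine the optimal exponent for every i.i.d. availability model on a connected network, allowing correlated activations, failing links, and arbitrary side information. Each agent has a polytope of beliefs about who is active. If the polytopes of every two agents that can be active together intersect, the minimax regret is $\tilde\Theta(\sqrt T)$. Otherwise it is $\Theta(T^{2/3})$, even if all observations are broadcast after each round. When $N$ agents are independently active with probability $p<1$, the rate is $T^{2/3}$ on every connected graph except the clique. On non-complete graphs $G$ of bounded degree, with $p\ge1/N$, we find the minimax regret up to constant factors:
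$$\min\Big\{pT,\ \sqrt{\operatorname{diam}(G)\,T}+\big(p(1-p)/N\big)^{1/3}T^{2/3}\Big\}.$$

## 1 INTRODUCTION

In distributed online optimization (DOO), the agents of a network repeatedly make predictions that are scored by a global loss. This loss aggregates local losses, and each agent only sees the gradient of its own local loss at its own prediction (Yan et al., 2013; Hosseini et al., 2013). The basic guarantee of the area is that *every* agent has regret of order $\sqrt T$. The network only affects the constant, whose dependence on the spectral gap was settled up to logarithms by Wan et al. (2024). The $\sqrt T$ guarantee survives random link failures (Lei et al., 2020).

Achddou, Cesa-Bianchi, and Qiu (2024) introduced the variant in which the agents themselves are randomly available. An inactive agent has no loss, makes no prediction, and cannot communicate. They give $\sqrt T$ bounds on the *network regret*, an average over the active agents, and argue that this average is essentially equivalent to the usual worst-agent regret when everyone is always active. This leaves open whether the basic guarantee of DOO survives intermittent availability.

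We show that it usually does not, and we characterize when it does. An agent is present in all the rounds on which it is scored, so its own local loss has extra weight in its objective. Different agents therefore have different optimal predictions. To learn its own, an agent needs the gradients of other agents at that point. They can supply these gradients only by predicting there, which increases their regret.

**Main contributions.**

- We prove a dichotomy for all i.i.d. availability models on connected networks (Theorem 1). The minimax worst-agent regret is either $\tilde\Theta(\sqrt T)$ or $\Theta(T^{2/3})$. One linear feasibility problem per pair of agents decides which.
- In the hard case we prove a trade-off (Theorem 4). There are two agents whose regret guarantees must satisfy $\rho_u^2\rho_v=\Omega(T^2)$. Guaranteeing $O(\sqrt T)$ to one forces linear regret on the other.
- In the model of Achddou et al. (2024), the rate is $\tilde\Theta(\sqrt T)$ if and only if every agent that is sometimes inactive is adjacent to all other agents (Corollary 1).
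- For uniform activations on bounded-degree graphs, we give matching bounds in $T$, $N$, $p$, and the diameter (Theorem 5).
- Announcing the active set before the predictions, on any fixed positive fraction of randomly chosen rounds, restores the rate $\tilde O(\sqrt T)$ in every model (Corollary 2).

Our algorithms know the horizon and the availability distribution, and we do not restrict the size of messages.

**Technical challenges.** What an agent sees about the current active set is informative about the current loss. An agent can use this to earn negative regret and then spend it on exploration. The lower bounds must exclude such earnings, and we obtain suitable losses from a hyperplane separating two belief polytopes.

When no such hyperplane exists, the upper bound must realize these earnings against adversarial losses. Any two agents $u$ and $v$ can then each select rounds in which they face the same expected loss. In those rounds, what $v$ loses by playing $u$'s model equals what $u$ gains by playing $v$'s. So either helping $u$ is cheap, or $u$ can earn enough to need less help. Our algorithm adjusts the exploration rates to these earnings for all pairs simultaneously.

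## 2 SETTING AND NOTATION

Let $V=[N]$, with $N\ge2$, be the set of agents. The decision space $\mathcal X\subset\mathbb R^d$ is closed and convex with Euclidean diameter at most $1$, and $\Pi$ is the projection onto it. The local losses $\ell_t(v,\cdot)$ are convex, $1$-Lipschitz, and fixed in advance. We write $\nabla\ell_t(v,x)$ for a fixed choice of subgradient of norm at most $1$. For diameter $D$ and Lipschitz constant $L$, all bounds scale by $DL$. For a probability vector $\mu$ on $V$, let $\ell_t(\mu,\cdot)=\sum_w\mu(w)\ell_t(w,\cdot)$.

An *availability model* is a finitely supported distribution from which triples
$$\omega_t=\big(S_t,\ E_t,\ (c_t(v))_{v\in S_t}\big)$$
are drawn i.i.d. Here $S_t$ is the set of active agents and $E_t$ is a set of edges between them. The *view* $c_t(v)$ is everything that $v$ learns about $\omega_t$ before predicting. We assume that the edges with positive probability form a connected graph $G$ on $V$. Let $p_v=\Pr(v\in S_t)>0$ and $p_{\min}=\min_vp_v$.

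In each round $t=1,\dots,T$:

1. Every $v\in S_t$ sees $c_t(v)$, plays $x_t(v)\in\mathcal X$, and observes $\nabla\ell_t(v,x_t(v))$.
2. One message is sent in each direction along every edge of $E_t$.

Agents may randomize, know the round index, and keep their memory while inactive.

The model of Achddou et al. (2024) is that of *independent activations*. Agents are active independently, $E_t$ consists of all edges of $G$ inside $S_t$, and $c_t(v)$ is the set of active neighbors of $v$. It is *$p$-uniform* if $p_v=p$ for all $v$.

Let $\nu_t$ be the uniform distribution on $S_t$, so that the network loss is $\ell_t(\nu_t,\cdot)$. The *individual regret* of $u$ is $R_T(u)=\max_{x\in\mathcal X}R_T(u,x)$, where
$$R_T(u,x)=\sum_{t\,:\,u\in S_t}\Big(\ell_t\big(\nu_t,x_t(u)\big)-\ell_t(\nu_t,x)\Big).$$
If everyone is always active, $\max_uR_T(u)$ is the standard DOO regret divided by $N$. We study
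$$\mathcal R_T=\sup_{d,\,\mathcal X}\ \inf_{\text{algorithms}}\ \sup_{\text{losses}}\ \max_{u\in V}\ \mathbb E[R_T(u)].$$

Let $\tau(v,u)$ be the number of rounds that a message flooded from $v$ takes to reach $u$, and let $\tau=\max_{u,v}\mathbb E[\tau(v,u)]$. Following a shortest path shows that $\tau$ is finite, and that $\tau\le\operatorname{diam}(G)/p^2$ in the $p$-uniform case.

**Beliefs.** For each view $c$ of $v$ with positive probability, define
$$\mu_{v,c}=\mathbb E[\nu_t\mid v\in S_t,\ c_t(v)=c],\qquad K_v=\operatorname{conv}\{\mu_{v,c}\}_c,\qquad a_v=\mathbb E[\nu_t\mid v\in S_t].$$
On seeing $c$, agent $v$ faces the expected loss $\ell_t(\mu_{v,c},\cdot)$. Note that
$$p_va_v(u)=p_ua_u(v),\tag{1}$$
because both sides equal $\mathbb E[\mathbb 1\{u,v\in S_t\}/|S_t|]$. We write $u\sim v$ if this number is positive, so in particular $v\sim v$. Every $\mu\in K_v$ is supported on $\{w:w\sim v\}$.

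A model is **concordant** if $K_u\cap K_v\neq\emptyset$ whenever $u\sim v$, and **discordant** otherwise.

**Theorem 1.** *For every availability model there are constants $c,C>0$ such that, for all large enough $T$,*
$$c\sqrt T\le\mathcal R_T\le C\sqrt T\log^{3/2}T\quad\text{if the model is concordant,}$$
$$c\,T^{2/3}\le\mathcal R_T\le C\,T^{2/3}\quad\text{if the model is discordant.}$$

**Remark 1 (consensus fails).** Consider the $p$-uniform case with $p<1$. Let $\mathcal X=[0,1]$, $\ell_t(1,x)=x$, $\ell_t(2,x)=-x$, and let the other losses be zero. Suppose the point $x_t(v)$ that $v$ would play does not depend on its current view. Then
$$\mathbb E[R_T(1,0)+R_T(2,1)]=p\big(a_1(1)-a_1(2)\big)\sum_t\mathbb E\big[1+x_t(1)-x_t(2)\big],$$
where $a_1(1)>a_1(2)$. So any such algorithm whose average consensus error vanishes has linear individual regret. This includes the Gossip-FTRL algorithm of Achddou et al. (2024).

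**Remark 2 (a common comparator does not help).** Our lower bounds are proved for $\sup_{\text{losses},\,x}\mathbb E[R_T(u,x)]$. They persist if every agent is compared only with the minimizer of the expected cumulative network loss. Indeed, given $T$ rounds of losses and a point $x$, append $2T$ rounds in which all local losses equal $\|\cdot-x\|$. This makes $x$ the unique minimizer and does not decrease the regret against $x$.

## 3 THE ALGORITHMS

Both algorithms maintain one model per agent, initialized at a common point $x_0\in\mathcal X$.

### 3.1 Probe-FTRL

The first algorithm applies to every availability model. Agents occasionally play each other's models and flood the resulting gradients.

> **Algorithm 1: Probe-FTRL**, as run by agent $v$.
>
> **Input:** exploration rate $\varepsilon\in(0,1]$ and learning rates $(\eta_u)_{u\in V}$.
>
> In each round $t$ with $v\in S_t$:
> 1. For each $u$, let $z_t(v,u)$ be the sum of the gradients in the records for $u$ that $v$ holds. Set $y_t(v,u)=\Pi(x_0-\eta_uz_t(v,u))$.
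> 2. With probability $1-\varepsilon$, play $y_t(v,v)$. Otherwise draw $u$ from $a_v$, play $y_t(v,u)$, and store the gradient as a record for $u$, labeled $(t,v)$.
> 3. Exchange all records along the active edges.

By (1), the records for $u$ weight the agents in the same proportions as $u$'s objective does.

### 3.2 Trade-OGD

Suppose the model is concordant. For all $u\sim v$, fix $\mu_{uv}=\mu_{vu}\in K_u\cap K_v$.

**Slots.** Agent $v$ has three *slots* for each $u\sim v$, called trade, gradient, and value. Write $\mu_{uv}=\sum_c\theta_c\mu_{v,c}$ as a convex combination. On seeing $c$, agent $v$ enters each of its slots for $u$ with probability
$$\frac{\kappa\,\theta_c}{\Pr(v\in S_t,\ c_t(v)=c)}.$$
It enters at most one slot per round. Here $\kappa\in(0,\frac1{3N}]$ is any number for which these probabilities sum to at most $1$ for every agent and view. The smallest probability of a view, divided by $3N$, always works. The event $A$ that $v$ is active and in a given slot for $u$ satisfies
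$$\Pr(A)=\kappa,\qquad\mathbb E[\nu_t\mid A]=\mu_{uv}.\tag{2}$$

We first describe the algorithm for $n\ge2$ rounds, assuming that all observations are broadcast after each round. Set
$$\Lambda=\log_2(4n),\qquad\gamma=\frac{\kappa}{4\Lambda},\qquad\varepsilon=\frac1{48N\Lambda^2},\qquad r=\frac1\gamma\sqrt{\frac n{\kappa\varepsilon}},$$
and let $H=\{2^jr: j\ge1,\ 2^jr<2n\}$. Note that $|H|\le\Lambda$.

**Levels and bets.** Each agent $u$ has a nondecreasing *level* $M_t(u)$, initially $r$. It determines the rate at which the others explore for $u$:
$$\varepsilon_t(u)=\varepsilon\,\big(r/M_t(u)\big)^2.$$
For each $u\sim v$ with $u\ne v$ and each $h\in H$, agent $v$ owns a *bet* $(v,u,h)$ with odds $Z_t(v,u,h)$, initially $1/n$. The bet is *open* in round $t$ if $h>\max\{M_t(u),M_t(v)\}$. Define $\pi_t(v,v)=0$ and
$$\pi_t(v,u)=\frac1\Lambda\sum_{h\,:\,(v,u,h)\text{ open}}\frac{Z_t(v,u,h)}{1+Z_t(v,u,h)}.$$

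> **Algorithm 2: Trade-OGD**, round $t$, with models $y_t(u)$.
>
> 1. Each active agent $v$ plays $y_t(v)$, with three exceptions.
>    - In the trade slot for $u$, with probability $\pi_t(v,u)$ it plays $y_t(u)$.
>    - In the gradient slot for $u$, with probability $\varepsilon_t(u)$ it plays $y_t(u)$ and reports the gradient.
>    - In the value slot for $u$, with probability $\varepsilon_t(u)$ it plays a uniform point $x$ of the segment $[y_t(v),y_t(u)]$ and reports $\langle\nabla\ell_t(v,x),\,y_t(u)-y_t(v)\rangle$.
> 2. Let $\hat g_t(w,u)$ and $\hat e_t(w,u)$ be the gradient and value reports of $w$ for $u$, divided by $\kappa\varepsilon_t(u)$. Absent reports count as zero. Set
> $$\hat g_t(u)=\sum_wa_u(w)\,\hat g_t(w,u),\qquad\hat\delta_t(v,u)=\sum_w\mu_{uv}(w)\big(\hat e_t(w,v)-\hat e_t(w,u)\big).$$
> 3. Update the models: $y_{t+1}(u)=\Pi\big(y_t(u)-\hat g_t(u)/(\gamma M_t(u))\big)$.
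> 4. Update every open bet: $Z_{t+1}(v,u,h)=Z_t(v,u,h)\big(1+\hat\delta_t(v,u)/h\big)$. The bet is *won* if the result is at least $2$.
> 5. Let $M_{t+1}(v)$ be the maximum of $M_t(v)$ and the values $h$ of the bets that $v$ has just won.

To run this on the network, let $B=\lceil2\tau\rceil\lceil2\log_2(NT)\rceil+1$. We use a separate copy of Algorithm 2 for each residue class of rounds modulo $B$, with $n=\max\{2,\lceil T/B\rceil\}$. Reports are flooded, and each agent computes steps 2–5 from the reports it holds.

## 4 UPPER BOUNDS

Proofs not given in the main text are in the appendix. Define
$$\chi=\max_u\sum_va_v(u)\in[1,N],\qquad\alpha=\max_{u,v}\|a_u-a_v\|_1\le2.$$

**Theorem 2.** *In every availability model, Probe-FTRL with $\eta_u=\big(2\varepsilon p_uT(\chi+3\varepsilon p_u\tau)\big)^{-1/2}$ satisfies, for every $v$,*
$$\mathbb E[R_T(v)]\le p_v\left(\sqrt{\frac{2\chi T}{\varepsilon p_{\min}}}+\sqrt{6\tau T}+\varepsilon\alpha T\right)+2\sqrt{p_vT}.$$
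*In particular, $\varepsilon=T^{-1/3}$ gives regret $O(T^{2/3})$.*

The term $\varepsilon\alpha T$ is the cost of playing other agents' models. It would disappear if agents could query one extra gradient per round without being scored on it.

**Theorem 3.** *In every concordant model, Trade-OGD satisfies, for every $v$ and an absolute constant $C$,*
$$\mathbb E[R_T(v)]\le C\sqrt{\frac{N\tau T}{\kappa}}\ \log^{3/2}(NT).$$

**Comparison with previous bounds.** If all agents are always active, every $K_v$ consists of the uniform distribution. The settings of Hosseini et al. (2013), Lei et al. (2020), and Wan et al. (2024) are therefore concordant. They have $\alpha=0$ and $\chi=1$, so Theorem 2 with $\varepsilon=1$ gives $O(\sqrt{\tau T})$, although with longer messages than gossip. The bounds of Achddou et al. (2024) concern network regret. By Remark 1, their algorithm does not have sublinear individual regret in the $p$-uniform case with $p<1$.

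## 5 LOWER BOUND

For a given algorithm and horizon, let $\rho_w=1+\sup_{\text{losses},\,x}\mathbb E[R_T(w,x)]$.

**Theorem 4.** *Suppose $u\sim v$ and $K_u\cap K_v=\emptyset$. There are a rectangle $\mathcal X\subset\mathbb R^2$ and a constant $c>0$, depending only on the model, such that every algorithm satisfies*
$$\rho_u^2\,\rho_v\ge c\,T^2\qquad\text{for all }T.$$
*This holds even for smooth losses, and even if $\omega_t$ and all observations are broadcast at the end of each round $t$.*

*Proof of Theorem 1.* The upper bounds are Theorems 2 and 3. In a discordant model, Theorem 4 gives $\max\{\rho_u,\rho_v\}\ge c^{1/3}T^{2/3}$. In any model, give all agents the loss $\xi_tx$ on $[0,1]$, with independent uniform signs $\xi_t$. The expected regret of $u$ is then $\frac12\mathbb E\big|\sum_{t:u\in S_t}\xi_t\big|=\Omega(\sqrt T)$. ∎

## 6 INDEPENDENT ACTIVATIONS

**Corollary 1.** *Under independent activations, $\mathcal R_T=\tilde\Theta(\sqrt T)$ if every agent $u$ with $p_u<1$ is adjacent to all other agents. Otherwise $\mathcal R_T=\Theta(T^{2/3})$.*

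*Proof.* Suppose the condition holds. An agent that sees all its neighbors active knows that $S_t=V$. Hence every $K_v$ contains the uniform distribution.

Now suppose $p_u<1$ and $v\neq u$ is not adjacent to $u$. Whenever $u$ is active, $\nu_t(u)\ge\nu_t(v)$, so $\mu(u)\ge\mu(v)$ on $K_u$. Given any view of $v$, agent $u$ is inactive with probability $1-p_u$, so $\mu(v)-\mu(u)\ge(1-p_u)/N$ on $K_v$. Thus $K_u\cap K_v=\emptyset$, while $u\sim v$. ∎

**The $p$-uniform case.** On bounded-degree graphs, Probe-FTRL is optimal in all parameters.

**Theorem 5.** *Let $G$ be connected and not complete, with maximum degree at most $\Delta$. In the $p$-uniform case with $p\ge1/N$, for all $T\ge1$,*
$$\mathcal R_T=\Theta\left(\min\left\{pT,\ \sqrt{\operatorname{diam}(G)\,T}+\Big(\frac{p(1-p)}N\Big)^{1/3}T^{2/3}\right\}\right).$$
*The constant in the lower bound depends only on $\Delta$. The upper bound holds on every connected graph with an absolute constant.*

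**Grid.** On the square grid, the first term of the sum is of order $N^{1/4}\sqrt T$.

**Expanders.** On a bounded-degree expander with $p=1/2$, the $T^{2/3}$ term dominates once $T\gtrsim N^2\log^3N$.

**Star.** Consider a server that is always active and at least two intermittent clients. Corollary 1 gives the rate $T^{2/3}$, although the server always sees the whole active set.

## 7 RANDOM EDGES AND ROLL CALLS

Suppose that each edge between active agents also fails independently, with probability less than $1$, and that agents see only their working edges. Corollary 1 still holds with the same proof, using the view in which all edges of an agent work.

The next result covers other ways of reaching concordance.

**Corollary 2.** *Suppose that for all $u\sim v$ there is an event $A_{uv}=A_{vu}\subseteq\{u,v\in S_t\}$, of probability at least $\zeta>0$, whose occurrence each of $u$ and $v$ can determine from its own view. Then $\mathcal R_T=O\big(N\sqrt{\tau T/\zeta}\,\log^{3/2}(NT)\big)$.*

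*Proof.* The vector $\mu_{uv}=\mathbb E[\nu_t\mid A_{uv}]$ lies in $K_u\cap K_v$. With $\theta_c=\Pr(c_t(v)=c\mid A_{uv})$, each slot is entered with conditional probability at most $\kappa/\zeta$. Apply Theorem 3 with $\kappa=\zeta/(3N)$. ∎

One example is a *roll call*: independently with a fixed positive probability, $S_t$ is announced before the agents predict. By Theorem 4, announcing it after the predictions does not change the exponent, even if this is done in every round.

Another example is pairwise gossip on the clique, where $E_t$ is a random matching of the active agents and each agent sees only its partner. Here $A_{uv}$, for $u\ne v$, is the event that $u$ and $v$ are matched, and $A_{vv}=\{v\in S_t\}$. So concordance does not require that anyone ever knows $S_t$.

## 8 OPEN PROBLEMS

We do not know whether the logarithms in Theorem 3 are necessary, or what its optimal dependence on the model is. The coefficient of $T^{2/3}$ on dense graphs is also open. It would be interesting to obtain the same classification without knowing the availability distribution, and to find its analogue for strongly convex losses.

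## Appendix A: Additional related works

Recent work on per-agent regret treats feedback delays (Qiu et al., 2026a), bandit feedback (Qiu et al., 2026b), and compression (Yang et al., 2026). In these settings all agents are scored on the same rounds, so they share one objective. Cesa-Bianchi et al. (2020) allow random activations but give all agents the same loss. Regret on selected subsets of rounds is studied by Blum and Mansour (2007) and Blum and Lykouris (2020), for a single learner that sees which subsets contain the current round.

The exponents $1/2$ and $2/3$ also appear in the classifications of partial monitoring games (Bartók et al., 2014) and feedback graphs (Alon et al., 2015). Those results concern a single regret and finitely many actions. The information argument in Theorem 4 follows the $T^{2/3}$ lower bound of Cesa-Bianchi et al. (2006). Concordance has the form of Samet's (1998) characterization of common priors, in which disjoint convex hulls of beliefs yield a bet that both parties expect to win.

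Our algorithms use several known tools:

- Dual averaging with the gradients received so far is analyzed by Hsieh et al. (2022).
- Each bet is an instance of Prod (Cesa-Bianchi et al., 2007) with an unbalanced prior, as in Even-Dar et al. (2008) and Sani et al. (2014).
- A gradient at a random point of a segment estimates a difference of values, as in Cutkosky et al. (2023).
- Interleaved copies absorb delays, as in Weinberger and Ordentlich (2002).

## Appendix B: Preliminary results

We use two standard bounds (Orabona, 2019), valid for all vectors $g_1,\dots,g_n$ and all $x\in\mathcal X$. If $y_t=\Pi(x_0-\eta\sum_{s<t}g_s)$, then
$$\sum_t\langle g_t,y_t-x\rangle\le\frac1{2\eta}+\frac\eta2\sum_t\|g_t\|^2.\tag{3}$$
If $y_{t+1}=\Pi(y_t-\eta_tg_t)$ with positive nonincreasing $\eta_t$, then
$$\sum_t\langle g_t,y_t-x\rangle\le\frac1{2\eta_n}+\sum_t\frac{\eta_t}2\|g_t\|^2.\tag{4}$$

The best comparator of an agent depends on the activations. The next lemma removes this dependence by a stability argument (Shalev-Shwartz et al., 2010).

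**Lemma 1.** *For every algorithm, $\mathbb E[R_T(u)]\le\max_x\mathbb E[R_T(u,x)]+2\sqrt{p_uT}$.*

*Proof.* The functions $f_t=\mathbb 1\{u\in S_t\}\ell_t(\nu_t,\cdot)$ are independent. Let $F_t=\mathbb Ef_t$. We must show that
$$\mathbb E\min_x\sum_tf_t(x)\ge\min_x\sum_tF_t(x)-2\sqrt{p_uT}.$$
Let $\hat x$ minimize $\sum_tf_t(x)+\frac\lambda2\|x-x_0\|^2$ over $\mathcal X$, and let $\hat x^{(t)}$ be the minimizer with $f_t$ omitted. Strong convexity gives $\|\hat x-\hat x^{(t)}\|\le\mathbb 1\{u\in S_t\}/\lambda$. Since $\hat x^{(t)}$ is independent of $f_t$,
$$\mathbb Ef_t(\hat x)\ge\mathbb EF_t(\hat x^{(t)})-\frac{p_u}\lambda\ge\mathbb EF_t(\hat x)-\frac{2p_u}\lambda.$$
Also, $\min_x\sum_tf_t(x)\ge\sum_tf_t(\hat x)-\lambda/2$. Take $\lambda=2\sqrt{p_uT}$. ∎

In the lower bounds we draw the losses at random before the game, so some fixed realization is at least as hard as the average. We also allow the diameter and the Lipschitz constant to be absolute constants, which only requires a rescaling.

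## Appendix C: Proof of Theorem 2

Fix a model $u$ and a point $x$, and write $\eta=\eta_u$. Let $I_t(w)$ indicate that $w$ creates a record for $u$ in round $t$. These indicators are independent of the past, and (1) gives $\mathbb EI_t(w)=\varepsilon p_ua_u(w)$. For $w'\ne w$ we have $\mathbb E[I_t(w)I_t(w')]\le\varepsilon a_{w'}(u)\,\mathbb EI_t(w)$. Hence
$$\mathbb E\Big(\sum_wI_t(w)\Big)^2\le\varepsilon p_u(1+\varepsilon\chi)\le2\chi\varepsilon p_u.$$

Define $y_t(w,u)$ by step 1 for inactive agents as well. Let $g_t(w)=\nabla\ell_t(w,y_t(w,u))$, which is determined by the past. An observer holding all the records would compute
$$\bar y_t=\Pi\Big(x_0-\eta\sum_{s<t}\sum_wI_s(w)g_s(w)\Big).$$
Taking expectations in (3) and dividing by $\varepsilon p_u$ gives
$$\mathbb E\sum_t\sum_wa_u(w)\langle g_t(w),\bar y_t-x\rangle\le\frac1{2\eta\varepsilon p_u}+\eta\chi T.\tag{5}$$

A record created in round $s$ is flooded during rounds $s+1,\dots,t-1$, whose edges are independent of $I_s(w)$. Since $\Pi$ is nonexpansive, every agent $v$ satisfies
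$$\mathbb E\|y_t(v,u)-\bar y_t\|\le\eta\sum_{s<t}\sum_w\mathbb E[I_s(w)]\Pr\big(\tau(w,v)\ge t-s\big)\le\eta\varepsilon p_u\tau.\tag{6}$$
By Lipschitzness and convexity,
$$\ell_t(w,y_t(v,u))-\ell_t(w,x)\le\|y_t(v,u)-\bar y_t\|+2\|y_t(w,u)-\bar y_t\|+\langle g_t(w),\bar y_t-x\rangle.$$
Average over $w$ with weights $a_u(w)$, and apply (5) and (6). For all $u$ and $v$,
$$\mathbb E\sum_t\big(\ell_t(a_u,y_t(v,u))-\ell_t(a_u,x)\big)\le\frac1{2\eta\varepsilon p_u}+\eta T(\chi+3\varepsilon p_u\tau)=\sqrt{\frac{2\chi T}{\varepsilon p_u}+6\tau T}.\tag{7}$$

An active agent $v$ plays model $u$ with probability $Q(u)=(1-\varepsilon)\mathbb 1\{u=v\}+\varepsilon a_v(u)$, independently of the past and of $\omega_t$. Therefore
$$\mathbb E[R_T(v,x)]=p_v\sum_uQ(u)\,\mathbb E\sum_t\big(\ell_t(a_v,y_t(v,u))-\ell_t(a_v,x)\big).$$
Replacing $a_v$ by $a_u$ changes each difference by at most $\alpha$, and $\sum_{u\ne v}Q(u)\le\varepsilon$. Now (7) and Lemma 1 give the theorem. ∎

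## Appendix D: Proof of Theorem 3

We first analyze one copy of Algorithm 2 with broadcast. Let $\mathbb E_t$ denote expectation given the rounds before $t$. For distinct $u\sim v$, define
$$\delta_t(v,u)=\ell_t(\mu_{uv},y_t(v))-\ell_t(\mu_{uv},y_t(u)),\qquad m_t=\max\{M_t(u),M_t(v)\}.$$
The pair defining $m_t$ will be clear from the context. Note that $|\delta_t(v,u)|\le1$.

### D.1 The estimates

Let $w\sim u$. By (2), each kind of report of $w$ for $u$ is made with probability $\kappa\varepsilon_t(u)$. Integrating along the segment for the value report, we get
$$\mathbb E_t\hat g_t(w,u)=\nabla\ell_t(w,y_t(u)),\qquad\mathbb E_t\hat e_t(w,u)=\ell_t(w,y_t(u))-\ell_t(w,y_t(w)).$$
Thus $\mathbb E_t\hat g_t(u)$ is a subgradient of $\ell_t(a_u,\cdot)$ at $y_t(u)$. Every $w$ in the support of $\mu_{uv}$ satisfies both $w\sim u$ and $w\sim v$, so $\mathbb E_t\hat\delta_t(v,u)=\delta_t(v,u)$.

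The choice of $r$ gives $1/(\kappa\varepsilon_t(u))=\gamma^2M_t(u)^2/n$. Reports have norm at most $1$, and an agent makes at most one per round. By Jensen's inequality,
$$\mathbb E_t\|\hat g_t(u)\|^2\le\frac{\gamma^2M_t(u)^2}n,\qquad\mathbb E_t\hat\delta_t(v,u)^2\le\frac{2\gamma^2m_t^2}n,\qquad|\hat\delta_t(v,u)|\le\frac{2\gamma^2m_t^2}n.\tag{8}$$

If $(v,u,h)$ is open, then $m_t\le h/2<n$, and so $|\hat\delta_t(v,u)|\le m_t\le h/2$. Hence all odds stay positive and $\pi_t(v,u)\in[0,1]$. Since levels never decrease, each bet is open on an initial segment of the rounds. A bet that is won closes immediately.

### D.2 The bets

The first part of the next lemma says that an agent with a high level has earned a proportional amount by trading. The second says that the levels control the cost of playing another agent's model.

**Lemma 2.** *The following hold on every sample path.*

*(a) For every $v$,*
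$$\sum_{t\le n}\ \sum_{u\sim v,\,u\ne v}\pi_t(v,u)\,\hat\delta_t(v,u)\ge\frac{M_{n+1}(v)-r}{2\Lambda}-2N.$$

*(b) For distinct $u\sim v$ and every $t\le n$ with $m_t<n$,*
$$\sum_{s\le t}\hat\delta_s(u,v)\le2\Lambda m_t+\sum_{s\le t}\frac{\hat\delta_s(u,v)^2}{m_s}.$$

*Proof.* (a) Fix a bet $(v,u,h)$ and omit its arguments. While it is open,
$$\frac{1+Z_{t+1}}{1+Z_t}=1+\frac{Z_t}{1+Z_t}\cdot\frac{\hat\delta_t}h.$$
Let $Z$ be its final odds. Since $\ln(1+z)\le z$,
$$\sum_{t\text{ open}}\frac{Z_t}{1+Z_t}\,\hat\delta_t\ge h\ln\frac{1+Z}{1+1/n}.$$
The right side is always at least $-h/n\ge-2$. If the bet is won, it is at least $h\ln2\ge h/2$. Agent $v$ owns at most $N\Lambda$ bets. If $M_{n+1}(v)>r$, it has won one with $h=M_{n+1}(v)$. Sum over its bets and divide by $\Lambda$.

(b) Let $h=2m_t$, which belongs to $H$. The bet $(u,v,h)$ is open in rounds $1,\dots,t$. Hence $Z_t<2$ and $Z_{t+1}\le3$, so
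$$\sum_{s\le t}\ln\big(1+\hat\delta_s(u,v)/h\big)\le\ln(3n)\le\Lambda.$$
Apply $\ln(1+z)\ge z-z^2$ for $z\ge-1/2$, multiply by $h$, and use $h\ge m_s$. ∎

### D.3 The cost of exploring for others

Fix $v$ and let $\bar M=\mathbb E[M_{n+1}(v)]$.

**Lemma 3.** *For every $u\sim v$ with $u\ne v$,*
$$\mathbb E\sum_{t\le n}\varepsilon_t(u)\,\delta_t(u,v)\le8\Lambda\varepsilon\bar M.$$

*Proof.* We have $\varepsilon_t(u)\le\varepsilon$ and $\varepsilon_t(u)M_t(u)\le\varepsilon r\le\varepsilon M_t(v)$. Therefore
$$\varepsilon_t(u)\,m_t\le\varepsilon M_t(v).\tag{9}$$
By (9), a round with $m_t\ge n$ contributes at most $\varepsilon M_t(v)/n$. In expectation these rounds contribute at most $\varepsilon\bar M$ in total.

For the other rounds, let $b_t=\varepsilon_t(u)\mathbb 1\{m_t<n\}$ and $b_{n+1}=0$. This sequence is predictable, so we may replace $\delta_t$ by $\hat\delta_t$ in expectation. It is also nonincreasing. Summation by parts and Lemma 2(b) give
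$$\sum_tb_t\hat\delta_t(u,v)=\sum_t(b_t-b_{t+1})\sum_{s\le t}\hat\delta_s(u,v)\le2\Lambda\sum_t(b_t-b_{t+1})m_t+\sum_t\frac{b_t\,\hat\delta_t(u,v)^2}{m_t}.$$

Among the rounds with $M_t(u)=2^jr$, the sequence $b_t$ drops at most once, and by at most $\varepsilon4^{-j}$. Using $m_t\le M_t(u)+M_{n+1}(v)$, we get
$$\sum_t(b_t-b_{t+1})m_t\le\sum_{j\ge0}\varepsilon2^{-j}r+\varepsilon M_{n+1}(v)\le3\varepsilon M_{n+1}(v).$$
By (8) and (9), the sum involving $\hat\delta_t^2$ has expectation at most $2\gamma^2\varepsilon\bar M\le\varepsilon\bar M$. The total is at most $(6\Lambda+2)\varepsilon\bar M\le8\Lambda\varepsilon\bar M$. ∎

### D.4 The regret with broadcast

By (2), playing $x'$ instead of $y_t(v)$ in a slot for $u$ changes the expected loss of $v$ by $\ell_t(\mu_{uv},x')-\ell_t(\mu_{uv},y_t(v))$. For $x'=y_t(u)$ this equals $\delta_t(u,v)=-\delta_t(v,u)$. For a uniform point of the segment, its mean is at most $\delta_t(u,v)/2$, by convexity. With $u$ ranging over the agents $u\sim v$ other than $v$, we obtain
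$$\mathbb E[R_n(v,x)]\le p_v\,\mathbb E\sum_t\big(\ell_t(a_v,y_t(v))-\ell_t(a_v,x)\big)-\kappa\,\mathbb E\sum_{t,u}\pi_t(v,u)\delta_t(v,u)+\frac{3\kappa}2\,\mathbb E\sum_{t,u}\varepsilon_t(u)\delta_t(u,v).$$

The step sizes $1/(\gamma M_t(v))$ are predictable and nonincreasing. By (4) and (8), the first term is at most
$$\frac{\gamma\bar M}2+\sum_{t\le n}\frac{\gamma\,\mathbb EM_t(v)}{2n}\le\gamma\bar M.$$
Since $\pi_t$ is predictable, Lemma 2(a) bounds the second term. Lemma 3 bounds the third. Hence
$$\mathbb E[R_n(v,x)]\le\Big(\gamma-\frac\kappa{2\Lambda}+12\kappa N\Lambda\varepsilon\Big)\bar M+\frac{\kappa r}{2\Lambda}+2\kappa N.$$
The coefficient of $\bar M$ is zero by the choice of $\gamma$ and $\varepsilon$. Thus
$$\mathbb E[R_n(v,x)]\le2\sqrt{\frac n{\kappa\varepsilon}}+1\le15\Lambda\sqrt{\frac{Nn}\kappa}.\tag{10}$$
Padding with zero losses shows that (10) also holds for runs shorter than $n$.

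### D.5 The regret on the network

If $T<2B$, the trivial bound $T\le\sqrt{2BT}$ suffices. Otherwise $n\le2T/B$.

By Markov's inequality, flooding carries a message from one given agent to another within $\lceil2\tau\rceil$ rounds with probability at least $1/2$. Disjoint windows are independent, so it fails to do so in $B-1$ rounds with probability at most $(NT)^{-2}$. Take a union bound over rounds and pairs of agents. With probability at least $1-1/T$, every report from every round $t$ reaches everyone before round $t+B$.

On this event, the execution coincides with that of $B$ copies with broadcast using the same randomness. Off it, the two regrets differ by at most $T$. By (10),
$$\mathbb E[R_T(v,x)]\le15\Lambda\sqrt{2NBT/\kappa}+1.$$
Since $B=O(\tau\log(NT))$ and $\Lambda=O(\log(NT))$, Lemma 1 completes the proof. ∎

## Appendix E: Proof of Theorem 4

**The losses.** The sets $K_u$ and $K_v$ are disjoint, compact, and convex, so a hyperplane strictly separates them. They lie in the simplex, so the offset of the hyperplane can be absorbed into its normal vector. We obtain $\theta\in[-1,1]^N$ and $\beta\in(0,1]$ with
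$$\langle\theta,\mu\rangle\le-\beta\ \text{ on }K_u,\qquad\langle\theta,\mu\rangle\ge\beta\ \text{ on }K_v.$$

Let $\phi$ be a convex function with Lipschitz derivative such that $\phi=0$ on $(-\infty,1/2]$ and $\phi'=1$ on $[3/4,\infty)$. Set $\delta=\sqrt{\beta/(32\rho_v)}\le1/2$. For $\sigma\in\{+1,-1\}$, let $\xi_1,\dots,\xi_T$ be independent signs with mean $\sigma\delta$. On $\mathcal X=[0,1]\times[-1,1]$, define
$$\ell_t\big(w,(s,y)\big)=\theta_ws+\mathbb 1\{w=v\}\,\beta\,\phi\big(s+\xi_ty/4\big).$$
Let $P_\sigma$ be the law of the transcript, which consists of all random seeds, all $\omega_t$, and all observations.

**Information is costly for $v$.** Under any view, playing $(s,y)$ gives $v$ expected loss at least $\beta s$, while the point $(0,0)$ has loss zero. Let $Q$ count the rounds in which $v$ is active and plays $s>1/4$. Then $\mathbb E_+Q\le4\rho_v/\beta$.

In all other rounds, no observation depends on $\xi_t$. A round counted by $Q$ reveals at most $\xi_t$. The chain rule gives
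$$\mathrm{KL}(P_+\|P_-)\le\delta\ln\frac{1+\delta}{1-\delta}\cdot\mathbb E_+Q\le4\delta^2\cdot\frac{4\rho_v}\beta=\frac12.$$
By Pinsker's inequality, $P_+$ and $P_-$ have total variation distance at most $1/2$.

**Ignorance is costly for $u$.** Under a view $c$, the expected loss of $u$ is nonincreasing in $s$, because $\langle\theta,\mu_{u,c}\rangle\le-\beta$ and $\phi'\le1$. At $s=1$ we have $\phi(1+\xi_ty/4)=\phi(1)+\xi_ty/4$. So playing $(s,y)$ has expected regret against $(1,-\sigma)$ of at least
$$\frac{\beta\delta}4\,\mu_{u,c}(v)\,(1+\sigma y).$$

Fix $t$ and $c$. The coordinate $y$ that $u$ would play is a function of the seeds and the earlier transcript, and so it is independent of $(\omega_t,\xi_t)$. The total variation bound gives
$$\mathbb E_+[1+y]+\mathbb E_-[1-y]\ge1.$$
Sum over $t$ and $c$, using $\sum_c\Pr(u\in S_t,\,c_t(u)=c)\,\mu_{u,c}(v)=p_ua_u(v)$. This gives $2\rho_u\ge\beta\delta\,p_ua_u(v)\,T/4$. Substituting $\delta$,
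$$\rho_u^2\rho_v\ge\frac{\beta^3\big(p_ua_u(v)\big)^2}{2048}\,T^2.$$
The constant is positive because $u\sim v$. ∎

## Appendix F: Proof of Theorem 5

### F.1 Upper bound

In the $p$-uniform case, (1) gives $\chi=1$. For $u\ne v$, symmetry gives
$$\frac\alpha2=a_v(v)-a_v(u)=(1-p)\,\mathbb E\frac1{1+\operatorname{Bin}(N-2,p)}\le\frac{1-p}{p(N-1)}.$$
Apply Theorem 2 with $\varepsilon=\min\{1,(\alpha^2pT)^{-1/3}\}$. Since $\tau\le\operatorname{diam}(G)/p^2$, the regret is
$$O\Big(\sqrt{\operatorname{diam}(G)\,T}+\alpha^{1/3}(pT)^{2/3}\Big).$$
Together with the trivial bound $pT$, this is the claimed upper bound.

### F.2 The exploration term

**Lemma 4.** *Let $p<1$, and let $I$ be an independent set of $k\ge2$ agents, each of degree at most $\Delta$. Set*
$$\beta=\frac{1-p}{2+\Delta+pN},\qquad\lambda=\frac{(k-1)p}{2+\Delta+pN}.$$
*If $pT\ge\max\{\beta/\lambda,\ 125\lambda^2/\beta^2\}$, then $\mathcal R_T\ge c\,\beta^{1/3}(\lambda pT)^{2/3}$ for an absolute constant $c>0$.*

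*Proof.* Let $m=\lceil(\lambda pT/\beta)^{2/3}\rceil$ and $\delta=1/(2\sqrt m)$. The hypothesis gives
$$m\le2(\lambda pT/\beta)^{2/3},\qquad5\lambda\delta\le\beta/2.$$
Let $\mathcal X$ consist of the pairs $(s,y)$ with $s$ a probability vector on $I$ and $y\in[-\delta,\delta]^m$. Its diameter is $\sqrt3$.

Independently, draw a uniform secret $\sigma(u)\in\{\pm1\}^m$ for each $u\in I$ and a uniform index $i_t\in[m]$ for each round. Agents outside $I$ have zero loss. For $w\in I$, let $\ell_t(w,(s,y))=-s_w+h_{t,w}(s,y)$, where
$$h_{t,w}(s,y)=\max\Big\{0,\ \max_{u\in I\setminus\{w\}}\big[\delta-\sigma_{i_t}(u)\,y_{i_t}-5\delta(1-s_u)\big]\Big\}.$$
These losses are convex and $3$-Lipschitz. The oracle returns the subgradient of minimum norm.

*Information.* The term for $u$ is strictly negative when $s_u\le1/2$, and at most one $u$ has $s_u>1/2$. Say that an active agent $w\in I$ *probes* $u\ne w$ if it plays $s_u>1/2$. Its observation then depends on the secrets only through the bit $\sigma_{i_t}(u)$. All other observations do not depend on the secrets.

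After each round, reveal $i_t$ and the probed bits to everyone. Given the history, the unrevealed bits remain uniform. Let $Q_u$ be the number of probes of $u$, and let $Q=\sum_uQ_u$.

*Regret in one round.* Compare $v\in I$ with $x_v^*=(e_v,\delta\sigma(v))$, where $e_v$ is the point mass at $v$. All the functions $h_{t,w}$ vanish at $x_v^*$. If $v$ is active and plays $(s,y)$, its regret is
$$\frac1{|S_t|}\Big(\sum_{w\in I\setminus S_t}s_w+\sum_{w\in I\cap S_t}h_{t,w}(s,y)\Big).$$

Let $w\in I\setminus\{v\}$. Its activation is independent of $v$'s view. Given that view and the status of $w$, the mean of $|S_t|$ is at most $2+\Delta+pN$. Jensen's inequality therefore gives, conditionally on any view of $v$,
$$\mathbb E\frac{\mathbb 1\{w\notin S_t\}}{|S_t|}\ge\beta,\qquad\mathbb E\frac{\mathbb 1\{w\in S_t\}}{|S_t|}\ge\frac\lambda{k-1}.$$
The functions $h_{t,w}$ are nonnegative, and for $w\neq v$ each is at least its term for $v$. Averaging over $i_t$ as well, the conditional expected regret is at least
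$$\beta(1-s_v)+\lambda\Big(\delta-\frac{\langle\sigma(v),y\rangle}m-5\delta(1-s_v)\Big)\ge\frac\beta2(1-s_v)+\lambda\Big(\delta-\frac{\langle\sigma(v),y\rangle}m\Big).$$

*Summation.* Both terms on the right are nonnegative. The first is at least $\beta/4$ when $v$ probes. For the second, unrevealed bits have mean zero, so $\mathbb E[\langle\sigma(v),y\rangle\mid v\in S_t]\le\delta\,\mathbb EQ_v$. Hence
$$\sum_{v\in I}\mathbb E[R_T(v,x_v^*)]\ge\frac\beta4\,\mathbb EQ+\lambda\delta pT\max\Big\{0,\ k-\frac{\mathbb EQ}m\Big\}.$$
Considering whether $\mathbb EQ\ge km/2$, we find an agent $v\in I$ with expected regret at least
$$\min\Big\{\frac{\beta m}8,\ \frac{\lambda pT}{4\sqrt m}\Big\}\ge\frac18\,\beta^{1/3}(\lambda pT)^{2/3}.\qquad∎$$

### F.3 The communication term

The next lemma adapts the usual blocking argument for delays (see Wan et al., 2024).

**Lemma 5.** *If $G$ has maximum degree at most $\Delta$ and $pN\ge1$, then $\mathcal R_T\ge c\min\big\{pT,\sqrt{\operatorname{diam}(G)\,T/\Delta}\big\}$ for an absolute constant $c>0$.*

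*Proof.* Let $j=\lceil\operatorname{diam}(G)/2\rceil$. Every agent is at distance at least $j$ from one of the two endpoints of a diameter. So for one endpoint $u$, the set $F$ of agents at distance at least $j$ has size at least $N/2$. By Jensen's inequality,
$$a_u(F)\ge\frac N2\cdot\frac p{2+pN}\ge\frac16.$$

Split the rounds into $m=\lceil T/b\rceil$ consecutive blocks of length at most $b=\min\{T,\lceil j/(6\Delta p^2)\rceil\}$. Let $\delta=1/(2\sqrt m)$ and $\mathcal X=[-\delta,\delta]^m$, and draw $\sigma\in\{\pm1\}^m$ uniformly. In block $i$, agents in $F$ have loss $\delta-\sigma_iy_i$ and the others have loss zero. All losses are nonnegative and vanish at $\delta\sigma$.

A prediction of $u$ in block $i$ can depend on $\sigma_i$ only if the edges of some $j$-step walk ending at $u$ were active at increasing earlier times of that block. The probability of this is at most
$$\Delta^j\binom{b-1}jp^{2j}\le\Big(\frac{e\Delta p^2(b-1)}j\Big)^j\le\frac12.$$
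This event is determined by earlier activations. When it fails, $\sigma_iy_i$ has mean zero given all the activations. So each round contributes at least $\frac12\,p\,a_u(F)\,\delta$ to the expected regret of $u$. The total is at least $pT\delta/12=\Omega(p\sqrt{bT})$, which is the claim. ∎

### F.4 Conclusion

For $p=1$, Lemma 5 suffices. Let $p<1$. Since $G$ is not complete, it has an independent set of size $k\ge\max\{2,N/(\Delta+1)\}$. Using $pN\ge1$, the parameters of Lemma 4 satisfy
$$\frac1{2(\Delta+1)(\Delta+3)}\le\lambda\le1,\qquad\frac{1-p}{(\Delta+3)pN}\le\beta\le\frac{1-p}{pN}.$$
Up to factors depending on $\Delta$, the $T^{2/3}$ term of Theorem 5 therefore equals $\beta^{1/3}(pT)^{2/3}$.

If the hypothesis of Lemma 4 holds, Lemmas 4 and 5 together give the lower bound. If it fails, then $\beta^2pT=O_\Delta(1)$, and so
$$\beta^{1/3}(pT)^{2/3}=(\beta^2pT)^{1/6}\sqrt{pT}=O_\Delta\big(\sqrt{\operatorname{diam}(G)\,T}\big).$$
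In this case Lemma 5 alone gives the lower bound. ∎
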